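# Price Descent: Exactly Optimal Speculative Sampling from Distinct Drafters in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-draft speculative sampling proposes $n$ tokens at once and verifies them so that the output follows the target model. The verifier that accepts most often solves a transport linear program with more than $V^n$ variables, where $V$ is the vocabulary size. The global resolution algorithm of Thomas and Pal approximates this verifier for i.i.d. drafts. Its output is slightly biased, its objective can still have order $V^n$ terms, and it leaves distinct draft models open. We solve the problem exactly for arbitrary independent drafters, in time nearly linear in $V$. Our verifier is a descending-price auction among the drafts, in which one scalar comparison determines whether all $n$ prices can be honored. It comes within $\epsilon$ of optimal acceptance in $O(n^2V\log^2(nV/\epsilon))$ operations. For probabilities given to $b$ bits, it yields a verifier with no bias and exactly optimal acceptance, using $O(n^4b^2V)$ expected operations. One more logarithmic factor suffices to maximize any token-weighted acceptance rate.

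## 1 Introduction

Autoregressive decoding calls a large language model once per generated token. Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) saves calls by letting a cheap model propose tokens, which the target model checks in parallel. A verification rule keeps the output distribution equal to that of the target.

In the **single-step, multi-draft** setting, $n$ tokens are proposed for one position. A verifier is **lossless** if its output follows the target distribution, and it **accepts** when that output is one of the proposals. A lossless verifier with the largest acceptance rate $\alpha^*$ is an **optimal transport (OT)**. Sun et al. (2023) characterized it by an exponentially large linear program, the **OTLP**. Khisti et al. (2025) decomposed the OT into two sampling stages, and Hu et al. (2025) reduced the computation of $\alpha^*$ to the choice of a token subset $H^*$.

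Thomas and Pal (2025) went on to construct the verifier. For i.i.d. drafts and a tolerance $\tau$, their global resolution algorithm has L1 bias at most $15\tau$ and loses at most $10\tau$ in acceptance. It minimizes a convex function with up to $\sum_{k\le n}\binom Vk$ terms. They identify $n\ge3$ distinct drafters as a major obstacle, because even $H^*$ then appears to require general submodular minimization, which they estimate at $V^5\log V$ operations.

**We show that an exact OT can be sampled in time nearly linear in $V$ and polynomial in $n$, for any $n$ independent drafters, identical or not.** Writing $b$ for the bit length of the input probabilities, our contributions are:

- We introduce **price descent**, which builds a lossless verifier with acceptance at least $\alpha^*-\epsilon$ in $O(n^2V\log^2(nV/\epsilon))$ operations (Corollary 5.5). It needs neither $H^*$ nor a truncated vocabulary.
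- We compute $H^*$ and $\alpha^*$ exactly in $O(n^4b^2V)$ operations, and we sample from an exact OT within the same bound in expectation (Theorem 6.1).
- We extend exact optimality to objectives in which tokens have different values (Theorem 6.2).

## 2 Related Work

Fast multi-draft verifiers have generally given up optimal acceptance or restricted the drafts. Recursive rejection sampling (Miao et al., 2024) and K-SEQ (Sun et al., 2023) test each draft once. For i.i.d. drafts, QuotaAccept (Chen et al., 2026) is optimal among such sequential verifiers, but its acceptance can be strictly below $\alpha^*$. Its tests interpolate linearly between two thresholds, as our bid probabilities do. Gumbo (Yi et al., 2026) verifies drafts sampled without replacement in linear time, again without attaining the optimum. Hu et al. (2025) give an exact OT when all but one of the drafts are deterministic.

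When the drafters have disjoint supports, the problem is that of implementing a reduced-form auction (Border, 1991). This can be done in polynomial time (Alaei et al., 2012; Cai et al., 2012). Polynomial time for overlapping supports also follows from standard tools. The achievable acceptance vectors form a polymatroid whose vertices are priority rules (Edmonds, 1970), and the ellipsoid method decomposes a point into vertices (Grötschel et al., 1988). Our contribution is the nearly linear running time.

Several of our ingredients are known. Apart from tie-breaking, the rules in Section 4 are the winner-selecting dice of Dughmi et al. (2019), who construct such dice efficiently in the i.i.d. case. We break ties by the fair contention resolution of Feige and Vondrák (2010). Our alarms are the threshold counters of Cormode et al. (2011), kept in heaps as in Qiao et al. (2016). Making a very accurate sampler exact through a rare expensive computation is also an established technique (Devroye, 1986; Göbel et al., 2024). The new part is the price process of Section 5 and its analysis.

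## 3 Background on Multi-Draft Verification

### 3.1 The Relaxed Transport LP

Let $p,q_1,\dots,q_n$ be distributions on a vocabulary $\mathcal V$ of size $V$, with $n,V\ge2$. The drafts $\omega_j\sim q_j$ are independent, so $p_{\rm draft}(\omega)=\prod_jq_j(\omega_j)$. We discard tuples of probability zero. Write $\mathbf q(i)=(q_1(i),\dots,q_n(i))$. Inequalities between vectors are coordinatewise.

The **relaxed OTLP** has a variable $S_{i,\omega}\ge0$ for each token $i$ occurring in each tuple $\omega$:

$$
\max\ \sum_i r_i\qquad\text{s.t.}\qquad r_i:=\sum_\omega S_{i,\omega}\le p(i)\quad\forall i,\qquad \sum_iS_{i,\omega}\le p_{\rm draft}(\omega)\quad\forall\omega. \tag{1}
$$

The accepting part of any lossless verifier is feasible in (1). Conversely, given a feasible $S$, put $\beta(i|\omega)=S_{i,\omega}/p_{\rm draft}(\omega)$ and

$$
\pi(i|\omega)=\beta(i|\omega)+\bigl(1-\|\beta(\cdot|\omega)\|_1\bigr)\,\frac{p(i)-r_i}{1-\|r\|_1}, \tag{2}
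$$

omitting the last term if $\|r\|_1=1$. Averaging over $\omega$ shows that $\pi$ is lossless and has acceptance at least $\|r\|_1$. Hence (1) has optimal value $\alpha^*$.

### 3.2 Subset Selection

Program (1) is a max-flow problem (Thomas and Pal, 2025). The source feeds token $i$ with capacity $p(i)$, each token feeds the tuples containing it, and tuple $\omega$ feeds the sink with capacity $p_{\rm draft}(\omega)$. The max-flow min-cut theorem gives the formula of Hu et al. (2025):

$$
\alpha^*=1+\min_{H\subseteq\mathcal V}\psi(H),\qquad \psi(H)=p(H)-Q(H),\qquad Q(H)=\prod_jq_j(H). \tag{3}
$$

We write $H^*$ for any minimizer. Program (1), formula (3) and Theorem 5.4 below apply to arbitrary capacities $p(i)\in[0,1]$, whether or not they sum to one.

### 3.3 Cost Model

Each input distribution is given by nonnegative integer weights with sum at most $2^b$, where $b\ge\log_2V$. Let $N\le2^{(n+1)b}$ be the product of these $n+1$ sums. Then every $p(i)$, $p_{\rm draft}(\omega)$ and $\psi(H)$ is a multiple of $1/N$.

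An **operation** is an arithmetic operation, comparison or floor on rationals, an integer square root, or the draw of a random bit. We bound the lengths of the numbers separately.

## 4 Verification by Bidding

### 4.1 Fair Contention Resolution

For nonzero $z\in[0,1]^n$, define

$$
\phi(z)=\frac{1-\prod_j(1-z_j)}{\sum_jz_j},
$$

and set $\phi(0)=1$. The **fair rule with parameter $z\neq0$** picks a winner from a nonempty set $B\subseteq[n]$. It first draws an index $K$ with probability proportional to $z_K$. If $B=\{K\}$, then $K$ wins. Otherwise a uniform element of $B\setminus\{K\}$ wins.

**Lemma 4.1 (Feige and Vondrák, 2010).** *Suppose $j\in B$, and each $l\ne j$ lies in $B$ independently with probability $z_l$. Then $j$ wins with probability $\phi(z)$. Consequently $\prod_{l\ne j}(1-z_l)\le\phi(z)\le1$, and $\phi$ is nonincreasing in each coordinate.*

The winning probability does not depend on $j$, however unequal the $z_l$ are. This is what allows distinct drafters. Appendix A gives the short proof.

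### 4.2 Schedules

A **schedule** consists of sets $H^1\supseteq\dots\supseteq H^T$ and vectors $\eta^1,\dots,\eta^T\in[0,1]^n$, chosen without looking at the drafts. Tokens in $H^t$ are **waiting** in round $t$, and the others are **admitted**.

In round $t$, each draft $j$ that holds an admitted token and has not yet bid does so with probability $\eta_j^t$, independently of the other drafts. The first round with a bid decides the auction. Put $x^1=(1,\dots,1)$ and

$$
a_j^t=x_j^t-q_j(H^t),\qquad x_j^{t+1}=x_j^t-\eta_j^ta_j^t,\qquad g^t=\prod_jx_j^t,\qquad y^t_j=\frac{a_j^t}{x_j^t},\qquad z_j^t=\eta_j^ty_j^t. \tag{4}
$$

Here $x^t_j$ is the probability that draft $j$ has not bid before round $t$, and $a_j^t$ is the probability that it also holds an admitted token. Our schedules have $x_j^t>0$ for all $t\le T$.

The winner of the deciding round $t$ is chosen by the fair rule with parameter $z^t$. Let $S_{i,\omega}$ be the probability that the drafts are $\omega$ and the winner holds token $i$. This $S$ satisfies the tuple constraints of (1), and its row sums obey a backward recursion (proof in Appendix A).

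**Lemma 4.2 (Accepted Mass).** *Define $W^{T+1}=0$ and*

$$
W_j^t=\eta_j^t\,\frac{g^t\phi(z^t)}{x_j^t}+(1-\eta_j^t)\,W_j^{t+1}. \tag{5}
$$

*Let $t_i$ be the first round in which $i$ is admitted, or $T+1$ if there is none. Then $r_i=\langle W^{t_i},\mathbf q(i)\rangle$.*

## 5 Near-Linear Transport via Price Descent

By Lemma 4.2, token $i$ should be admitted when $\langle W^t,\mathbf q(i)\rangle$ falls to $p(i)$. The difficulty is that $W^t$ depends on later rounds. We therefore announce a **price** $w_j$ as a promise for $W_j$, and design the later rounds to honor it. Price descent has three parts.

1. All prices have the form $w_j=\mu/x_j$ for one scalar $\mu$. In (5), a bid by draft $j$ wins with probability $g\phi(z)/x_j$. Comparing $\mu$ with $g\phi(z)$ therefore tests all $n$ promises at once.
2. If the promises leave some room, we lower the prices while honoring them. Otherwise we let every eligible draft bid (Section 5.1).
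3. Prices never rise, so we can detect admissions without rescanning the vocabulary (Section 5.2).

Fix an integer $L\ge\log_2(nV)$ and put $\delta=2^{-L}$.

### 5.1 Clearing and Descent Rounds

We drop the round index and use primes for values after the round. A round starts with $\mu>0$, with $x_j>0$ and $q_j(H)\le x_j\le1$, and with $w_j=\mu/x_j\le1$. It chooses $\eta$ and a new level $\mu'\ge0$. The new prices are $w'_j=\mu'/x'_j$, with $w'=0$ if $\mu'=0$.

The **shortfall** is the promised mass that the round neither pays nor carries forward:

$$
e_j=w_ja_j-gz_j\phi(z)-w_j'(1-\eta_j)a_j. \tag{6}
$$

If $y\ne0$ and $g\phi(y)\le\mu$, we use a **clearing round**. It sets every $\eta_j=1$, so that $x_j'=q_j(H)$, and it sets $\mu'=\prod_jx'_j$.

**Lemma 5.1 (Clearing).** *A clearing round has $w'\le w$ and $e\ge0$.*

In all other cases we use a **descent round**, which lowers the prices until one of them reaches a prescribed floor.

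**Lemma 5.2 (Descent).** *Suppose $y=0$ or $\mu<g\phi(y)$, and let $0\le f\le w$. In $O(nL)$ operations one can find $\eta$ and $\mu'$ such that every $x_j'>0$, $w'\le w$, and:*

1. *$w_j'\le f_j$ for some $j$;*
2. *$w_j'\ge f_j-2\delta/x_j'$ for every $j$;*
3. *$0\le e_j\le4\delta$ for every $j$.*

*Moreover, $\mu'$ and all $x_j-x_j'$ are multiples of $\delta$.*

Both lemmas are proved in Appendix B. Although the $n$ bid probabilities interact, finding them takes only one monotone search in one variable.

### 5.2 Admission by Alarms

To **inspect** a waiting token $i$, test whether $\langle w,\mathbf q(i)\rangle\le p(i)$. If so, admit it and delete its alarms. Otherwise replace its alarms by

$$
f_{ij}=w_j-\frac{\gamma_i}{n\,q_j(i)}\quad\text{for each $j$ with }q_j(i)>0,\qquad\text{where }\ \gamma_i=\langle w,\mathbf q(i)\rangle-p(i)+\delta. \tag{7}
$$

An alarm **fires** once the current price satisfies $w_j\le f_{ij}$. The floor $f_j$ is the maximum of zero and all current alarms in coordinate $j$.

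> **Algorithm 1: Price Descent**
>
> **Input:** $p,q_1,\dots,q_n$ and the precision $L$.
> **Output:** a schedule and a set $\widehat H$.
>
> 1. Set $H=\mathcal V$, $x=(1,\dots,1)$ and $\mu=1$. Inspect every token.
> 2. While $\mu>0$:
>    - If $y\ne0$ and $g\phi(y)\le\mu$, append a clearing round. Otherwise append a descent round with floors $f$.
>    - Replace $(x,\mu)$ by $(x',\mu')$.
>    - Inspect every waiting token that has a fired alarm.
> 3. If the last round was a clearing round, set $\widehat H=\emptyset$. Otherwise set $\widehat H=H^{t_0}$, where $t_0$ is the round after the last clearing round, or $t_0=1$ if there was none.

The schedule is stored as the vectors $\eta^t,x^t,z^t$ and the admission rounds $t_i$. Each firing shrinks the token's gap $\gamma_i$ by a factor $1-1/n$, which bounds the total work (proof in Appendix C).

**Lemma 5.3 (Running Time).** *Algorithm 1 stops after $T\le3nVL$ rounds. It uses $O(n^2VL^2)$ operations on numbers of $O(n(b+L))$ bits.*

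### 5.3 Approximation Guarantees

The algorithm produces its own certificate of optimality. Every tuple containing a token outside $\widehat H$ has a winner outside $\widehat H$. Every token inside $\widehat H$ receives nearly its full capacity, because only descent rounds follow its admission. The proof is in Appendix D.

**Theorem 5.4 (Price Descent).** *Let $\epsilon_L=21n^2V^2L\,2^{-L}$. The schedule of Algorithm 1 defines a feasible solution of (1), and*

$$
1+\psi(\widehat H)-\epsilon_L\ \le\ \|r\|_1\ \le\ \alpha^*\ \le\ 1+\psi(\widehat H).
$$

**Corollary 5.5.** *Let $0<\epsilon<1$. With exact real arithmetic and uniform real samples, a lossless verifier with acceptance at least $\alpha^*-\epsilon$ can be built and run in $O(n^2V\log^2(nV/\epsilon))$ operations in the worst case.*

Indeed, choose $L=O(\log(nV/\epsilon))$ with $\epsilon_L\le\epsilon$, and run the auction on the drafts. If nobody bids, compute $r$ from Lemma 4.2 and sample in proportion to $p-r$. This implements (2) in $O(nT+nV)$ further operations.

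For an example with rounding ignored, take $n=V=2$, uniform drafts and $p=(0.7,0.3)$. The prices fall to $0.7$, and token 1 is admitted. A descent with $\eta_j=0.8$ has $\phi(z)=0.8$. It lowers the prices to $0.3$ and honors the promise, since $0.7=0.8\cdot0.8+0.2\cdot0.3$. Token 2 is then admitted, and a clearing round ends the auction. Token 1 receives $0.64+0.06$ and token 2 receives $0.3$, so the acceptance rate is one.

## 6 Exactly Optimal Sampling

### 6.1 Removing the Error

The cost of price descent is polynomial in $L$, so we can afford an error much smaller than the probability of any single tuple. At that precision, $\widehat H$ is an exact minimizer, and the schedule is close to one fixed OT on every tuple. We can then sample from that OT while almost never computing it. The proof is in Appendix E.

**Theorem 6.1 (Exact Optimal Transport).** *Let the drafts be independent, with arbitrary distributions $q_1,\dots,q_n$.*

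1. *A minimizer $H^*$ and the rate $\alpha^*$ can be computed exactly and deterministically in $O(n^4b^2V)$ operations.*
2. *There is a verifier whose output has distribution exactly $p$ and whose acceptance rate is exactly $\alpha^*$. On every draft tuple, it uses $O(n^4b^2V)$ expected operations, including all preprocessing.*

*In both parts, the operations act on numbers of $O(n^2b)$ bits.*

For $b=O(\log V)$, the bound is $O(n^4V\log^2V)$. Taking all $q_j$ equal gives the guarantee of global resolution with $\tau=0$ and with polynomial dependence on $n$.

### 6.2 Weighted Acceptance

Some accepted tokens may be worth more than others, for example because their continuations are easier to draft. Number the tokens $1,\dots,V$ in any order of preference, and let $Y$ be the verifier's output.

**Theorem 6.2 (Weighted Optimal Transport).** *There is a lossless verifier that maximizes*

$$
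\mathbb E\bigl[\lambda_Y\,\mathbf 1[Y\in\{\omega_1,\dots,\omega_n\}]\bigr]
$$

*among all lossless verifiers, simultaneously for all $\lambda_1\ge\dots\ge\lambda_V\ge0$. It uses $O(n^4b^2V\log V)$ expected operations on numbers of $O(n^2b)$ bits.*

Equal weights show that this verifier is also an OT. The proof, in Appendix F, combines Theorem 6.1 with the standard nesting of parametric minimizers (Topkis, 1978; Gallo et al., 1989).

## 7 Conclusion

We showed that distinct independent drafters admit lossless, exactly optimal verification in nearly linear expected time. Two limitations remain. The exact sampler has a fallback whose cost is exponential in $n$, although it runs with probability at most $2^{-nb}$ and is included in the expected cost. The analysis also relies on independence of the drafts. A worst-case nearly linear exact sampler and an extension to correlated drafters are natural next questions.

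## Reproducibility Statement

All results are theoretical, and we make no claim about measured latency. Algorithm 1 and Appendices B, C and E specify the main verifier, including its rounding. The proofs rely on two outside results: the max-flow min-cut theorem, and the fact that shortest augmenting paths turn any feasible flow into a maximum flow in a number of steps polynomial in the size of the network (Edmonds and Karp, 1972).

## A Winning Probabilities

**Proof of Lemma 4.1.** Implement the uniform choice by giving each index an independent uniform mark in $[0,1]$ and taking the smallest eligible mark. If $K=j$, then $j$ wins exactly when it is alone in $B$. If $K=k\ne j$, it wins exactly when no $l\in B\setminus\{j,k\}$ has a smaller mark. Thus, if each $l\ne j$ lies in $B$ independently with an arbitrary probability $h_l$, then $j$ wins with probability

$$
\frac1{\|z\|_1}\left(z_j\prod_{l\ne j}(1-h_l)+\int_0^1\sum_{k\ne j}z_k\prod_{l\ne j,k}(1-sh_l)\,ds\right). \tag{8}
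$$

For $h=z$, the integrand is $-\frac{d}{ds}\prod_{l\ne j}(1-sz_l)$. The expression in parentheses is then $1-(1-z_j)\prod_{l\ne j}(1-z_l)$, so (8) equals $\phi(z)$.

The two bounds hold because $\phi(z)$ is a probability and $j$ wins whenever it is alone. For $z\ne0$, they give

$$
\partial_j\phi(z)=\frac{\prod_{l\ne j}(1-z_l)-\phi(z)}{\|z\|_1}\le0.
$$

Together with $\phi(0)=1$, this proves monotonicity. ∎

**Proof of Lemma 4.2.** Let every draft keep tossing its coins after the auction is decided, and let $\tau_j\in\{1,\dots,T,\infty\}$ be the round in which draft $j$ bids. The pairs $(\omega_j,\tau_j)$ are independent.

A draft holding a token of $H^t$ cannot have bid before round $t$. Induction on (4) therefore gives

$$
\Pr[\tau_j\ge t]=x_j^t,\qquad \Pr[\tau_j\ge t,\ \omega_j\notin H^t]=a_j^t,\qquad \Pr[\tau_j=t\mid\tau_j\ge t]=z_j^t.
$$

Condition on $\omega_j=i$ and $\tau_j=t$. With probability $g^t/x_j^t$, no other draft bids earlier. Given this, Lemma 4.1 shows that $j$ wins with probability $\phi(z^t)$. Hence

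$$
\Pr[j\text{ wins}\mid\omega_j=i]=\sum_{t=t_i}^T\eta_j^t\,\frac{g^t\phi(z^t)}{x_j^t}\prod_{s=t_i}^{t-1}(1-\eta_j^s)=W_j^{t_i}.
$$

Multiply by $q_j(i)$ and sum over $j$. ∎

## B Constructing a Round

**Proof of Lemma 5.1.** Here $z=y$, so $e_j=y_j(\mu-g\phi(y))\ge0$. If $\mu'=0$, then $w'=0$. Otherwise Lemma 4.1 gives

$$
w'_j=\prod_{l\ne j}x'_l=\frac g{x_j}\prod_{l\ne j}(1-y_l)\le\frac{g\phi(y)}{x_j}\le w_j.
$$

This proves the lemma. ∎

**Proof of Lemma 5.2.** We construct a round from a guess $\nu>\mu$ for the value of $g\phi(z)$, and then search for a nearly correct guess.

*The round for a fixed guess.* Put $v_j=\nu/x_j>w_j$. For a candidate new price $c\in[0,w_j]$, define

$$
h_j(c)=\frac{w_j-c}{v_j-c}\in[0,1),\qquad M_j(c)=c\,\bigl(x_j-a_jh_j(c)\bigr).
$$

The bid probability $h_j(c)$ honors the promise, in the sense that

$$
w_j=h_j(c)\,v_j+(1-h_j(c))\,c. \tag{9}
$$

The function $h_j$ is decreasing, and $x_j-a_jh_j(c)>0$. So $M_j$ is continuous and strictly increasing, from $M_j(0)=0$ to $M_j(w_j)=\mu$. Set

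$$
m=\max_jM_j(f_j),\qquad c_j=M_j^{-1}(m),\qquad \hat x_j=x_j-a_jh_j(c_j).
$$

Then $c_j\hat x_j=m$ and $f_j\le c_j\le w_j$ for every $j$, and $c_j=f_j$ for some $j$.

Round $x_j-\hat x_j$ down to a multiple $\Delta_j$ of $\delta$, and round $m$ down to a multiple $\mu'$ of $\delta$. Put $\eta_j=\Delta_j/a_j$, or $\eta_j=0$ if $a_j=0$. Then $x_j'=x_j-\Delta_j$ and $z_j=\Delta_j/x_j\le y_j$. The rounding error $\theta_j=x'_j-\hat x_j$ lies in $[0,\delta)$, so $x'_j>0$ and

$$
(c_j-w_j')\,x_j'=c_j\theta_j+(m-\mu')\in[0,2\delta]. \tag{10}
$$

For every guess, this proves $w'\le w$ and properties 1 and 2. If $y=0$, then $a=z=e=0$, so any guess proves the lemma. Assume from now on that $y\ne0$, so that $\mu<g\phi(y)\le g$.

*Monotonicity in the guess.* Raising $\nu$ weakly lowers each $h_j(c)$. It therefore weakly raises each $M_j(f_j)$, and hence $m$. We claim that it also weakly raises $\hat x_j$. There are two cases.

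- If $c_j$ does not fall, then $h_j(c_j)$ does not rise, since $h_j(c)$ is nonincreasing in both $c$ and $\nu$.
- If $c_j$ falls, its old value was positive. Then $m$ is positive before and after the change, and $\hat x_j=m/c_j$ rises.

Rounding preserves monotonicity, so $z$ is nonincreasing in $\nu$. By Lemma 4.1, the function $\Gamma(\nu)=g\phi(z)$ is nondecreasing, and

$$
\mu<g\phi(y)\le\Gamma(\nu)\le g.
$$

*The search.* Start with $\nu_-=\mu$ and $\nu_+=g$. At the midpoint $\nu$, set $\nu_+=\nu$ if $\Gamma(\nu)\le\nu$, and set $\nu_-=\nu$ otherwise. This preserves two facts: $\Gamma(\nu_+)\le\nu_+$, and $\Gamma(\nu)>\nu_-$ for all $\nu>\nu_-$. After $L$ steps, take $\nu=\nu_+$. Then

$$
0\le\nu-\Gamma(\nu)\le\delta,\qquad v_j\le g/x_j\le1.
$$

*The shortfall.* Multiplying (9) at $c=c_j$ by $a_j$ gives

$$
w_ja_j=v_j(\Delta_j+\theta_j)+c_j(a_j-\Delta_j-\theta_j).
$$

Since $v_j\Delta_j=\nu z_j$, substitution in (6) yields

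$$
e_j=(\nu-\Gamma(\nu))\,z_j+(c_j-w'_j)(a_j-\Delta_j)+(v_j-c_j)\,\theta_j.
$$

All three terms are nonnegative. The first and third are at most $\delta$. The second is at most $2\delta$ by (10), because $a_j-\Delta_j\le x'_j$. This proves property 3.

*Cost.* The numbers $c_j$ need not be computed. If $a_j>0$, then (9) and $c_j=m/\hat x_j$ show that $x_j-\hat x_j$ is a root of

$$
P(s)=(w_ja_j-v_js)(x_j-s)-m(a_j-s).
$$

This quadratic is convex, $P(a_j)\le0$, and $x_j-\hat x_j<a_j$. So $x_j-\hat x_j$ is its smaller root, and $\Delta_j$ is found with one integer square root and $O(1)$ other operations. Each guess therefore costs $O(n)$ operations. ∎

## C Running Time

**Proof of Lemma 5.3.** By Lemmas 5.1 and 5.2, prices never rise and the standing assumptions of Section 5.1 hold in every round. All fired alarms are handled before the next round, and new alarms lie strictly below the current prices. Hence $0\le f\le w$, as Lemma 5.2 requires.

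Consider one token $i$. Initially $\gamma_i\le n+1$. When one of its alarms fires, that coordinate has lowered $\langle w,\mathbf q(i)\rangle$ by at least $\gamma_i/n$, and no coordinate has raised it. The new gap is thus at most $(1-1/n)\gamma_i$. An inspection that does not admit $i$ leaves a gap greater than $\delta$. So, after the initial inspection, the token is inspected at most

$$
1+n\ln\frac{n+1}\delta\le1+1.4\,nL
$$

times.

By property 1 of Lemma 5.2, each descent round either fires an alarm or ends with $\mu'=0$. A clearing round starts with $a\ne0$ and ends with $a=0$, and only an admission can make $a$ nonzero. So there are at most $V$ clearing rounds. Altogether,

$$
T\le V+1+V(1+1.4\,nL)\le3nVL.
$$

Keep one heap of alarms for each coordinate, and update the sums $q_j(H)$ at each admission. An inspection costs $O(n\log V)=O(nL)$ operations, and so does a round. The total is $O(n^2VL^2)$.

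Finally, each $x_j$ equals some $q_j(H)$ minus a multiple of $\delta$. The level $\mu$ is either a multiple of $\delta$ or some $Q(H)$. Thus lengths do not accumulate across rounds. Prices, alarms and the quantities in Appendix B are formed from these values and the input by sums or products over $n$ coordinates, a bounded number of further operations, and $L$ halvings. They have $O(n(b+L))$ bits. ∎

## D Feasibility and Optimality

**Proof of Theorem 5.4.** For $t\le T$, put $E_j^t=a_j^t(w_j^t-W_j^t)$, and put $E_j^{T+1}=0$. Recall that $w^{T+1}=W^{T+1}=0$. Multiplying (5) by $a_j^t$ and using (6) gives

$$
E_j^t=e_j^t+(1-\eta_j^t)\,a_j^t\,\bigl(w_j^{t+1}-W_j^{t+1}\bigr).
$$

Admissions only increase $a_j$, so $0\le(1-\eta_j^t)a_j^t\le a_j^{t+1}$ for $t<T$. All shortfalls are nonnegative. Backward induction therefore gives

$$
0\le E_j^t\le\sum_{s=t}^Te_j^s.
$$

If $t_i\le T$, the admission of $i$ adds $q_j(i)$ to $a_j$, so $q_j(i)\le a_j^{t_i}$. By Lemma 4.2,

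$$
0\le\langle w^{t_i},\mathbf q(i)\rangle-r_i\le\sum_j\sum_{s=t_i}^Te_j^s. \tag{11}
$$

This also holds for $t_i=T+1$, when every term is zero.

*Feasibility.* We have $\langle w^{t_i},\mathbf q(i)\rangle\le p(i)$, either by the admission test or because $w^{T+1}=0$. So (11) gives $r_i\le p(i)$, and $S$ is feasible. The last two inequalities of the theorem follow from (1) and (3).

*Value.* Suppose first that the last round is a clearing round. Then $\prod_jx_j^{T+1}=\mu^{T+1}=0$, so somebody bids with probability one. Hence $\|r\|_1=1=1+\psi(\emptyset)$, as required.

Otherwise, rounds $t_0,\dots,T$ are all descent rounds. Round $t_0$ starts with $\mu=g$, since it follows either initialization or a clearing round. As $g\phi(y)\le g$, it would be a clearing round if $y$ were nonzero. Thus $y=0$, which means $x_j^{t_0}=q_j(\widehat H)$ for every $j$. The auction is therefore decided before round $t_0$ with probability $1-Q(\widehat H)$, and the winner then holds a token outside $\widehat H$. So

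$$
\sum_{i\notin\widehat H}r_i\ge1-Q(\widehat H). \tag{12}
$$

Now take $i\in\widehat H$. It is waiting during round $t_i-1$, which is a descent round. By (7), its alarms in that round satisfy

$$
\sum_{j:\,q_j(i)>0}q_j(i)f_{ij}\ge p(i)-\delta.
$$

Also $f_j\ge f_{ij}$ and $q_j(i)\le x_j^{t_i}$. Property 2 of Lemma 5.2 then gives

$$
\langle w^{t_i},\mathbf q(i)\rangle\ge p(i)-(2n+1)\delta.
$$

Every shortfall in (11) comes from a descent round and is at most $4\delta$. Hence

$$
r_i\ge p(i)-(2n+1)\delta-4nT\delta\ge p(i)-7nT\delta.
$$

Summing over $i\in\widehat H$ and adding (12) gives $\|r\|_1\ge1+\psi(\widehat H)-7nVT\delta$. Lemma 5.3 bounds the last term by $\epsilon_L$. ∎

## E Exact Sampling

**Proof of Theorem 6.1.** Take $L=Cnb$ for a sufficiently large absolute integer $C$, and write $\epsilon=\epsilon_L$. Since $V\le2^b$ and $N\le2^{2nb}$, we may assume $\epsilon<1/N$. Algorithm 1 then uses $O(n^4b^2V)$ operations on numbers of $O(n^2b)$ bits.

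By Theorem 5.4, $\psi(\widehat H)$ is within $\epsilon$ of $\min\psi$. Both are multiples of $1/N$, so they are equal. This proves part 1.

*A nearby OT.* Let $S$ be the flow of the schedule. Define $S^*$ by augmenting $S$ along shortest paths, with a fixed tie-breaking order, until the flow is maximum. Let $r^*,\beta^*,\pi^*$ be the corresponding quantities in (1) and (2). Then $\pi^*$ is an OT determined by the input distributions alone.

The augmentations have total value at most $\epsilon$. Each augmenting path is simple, so it uses one source edge and at most two edges at any tuple. Since $p_{\rm draft}(\omega)\ge1/N$,

$$
\|r^*-r\|_1\le\epsilon,\qquad \|\beta^*(\cdot|\omega)-\beta(\cdot|\omega)\|_1\le2N\epsilon\quad\text{for every }\omega. \tag{13}
$$

*Evaluating the schedule.* Fix the observed tuple $\omega$. Evaluate (5), rounding down to a multiple of $\delta^2$ at each step. Each $W_j^t$ has error at most $T\delta^2$. We obtain $\hat r$ with $\|\hat r-r\|_1\le nT\delta^2\le\epsilon$.

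Next put $h_j^t=\eta_j^t\mathbf 1[\omega_j\notin H^t]$. Given $\omega$, round $t$ is reached without a bid with probability $\prod_{s<t}\prod_j(1-h_j^s)$. Once it is reached, draft $j$ wins it with probability $h_j^t$ times (8), evaluated at $h^t$ and $z^t$. Rounds with $z^t=0$ contribute nothing.

All $n$ values of (8) can be found in $O(n^2)$ operations. Form the polynomials

$$
A(s)=\prod_l(1-sh_l),\qquad A_k(s)=\frac{A(s)}{1-sh_k},\qquad R(s)=\sum_kz_kA_k(s).
$$

The integrand for $j$ is $(R-z_jA_j)/(1-sh_j)$, and each division by a linear factor costs $O(n)$.

Round the running probability of reaching a round, and each contribution to $\beta$, down to multiples of $\delta^2$. This gives $0\le\hat\beta\le\beta(\cdot|\omega)$ with L1 error at most $T(T+n)\delta^2\le\epsilon$. The evaluation uses $O(n^2T+nV)=O(n^4bV)$ operations on numbers of $O(n^2b)$ bits.

If $\alpha^*<1$, then $1-\alpha^*\ge1/N$. In that case put

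$$
\rho^*=\frac{p-r^*}{1-\alpha^*},\qquad \hat\rho=\frac{p-\hat r}{1-\alpha^*}.
$$

If $\alpha^*=1$, put $\rho^*=\hat\rho=0$. Define $\hat\pi=\hat\beta+(1-\|\hat\beta\|_1)\hat\rho$. Using $\|\rho^*\|_1\le1$ and (13),

$$
\|\hat\pi-\pi^*(\cdot|\omega)\|_1\le2\|\hat\beta-\beta^*(\cdot|\omega)\|_1+\|\hat\rho-\rho^*\|_1\le8N\epsilon. \tag{14}
$$

*Sampling.* Number the tokens, and let $\Pi_k^*$ and $\widehat\Pi_k$ be the partial sums of $\pi^*(\cdot|\omega)$ and $\hat\pi$. For $\xi$ uniform on $[0,1]$, we return the first $k$ with $\xi\le\Pi_k^*$. This output has distribution exactly $\pi^*(\cdot|\omega)$, so it only remains to find it quickly.

Draw the first $L$ bits of $\xi$, giving $\bar\xi$ with $|\xi-\bar\xi|\le\delta\le N\epsilon$. Suppose $|\bar\xi-\widehat\Pi_k|>9N\epsilon$ for every $k$. By (14), $\xi-\Pi_k^*$ then has the same sign as $\bar\xi-\widehat\Pi_k$, which determines the output.

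Otherwise, fall back to computing $S$ and $S^*$ exactly on the full network, and draw further bits of $\xi$ until the output is determined. Each comparison needs $O(1)$ further bits in expectation. The fallback occurs only if $\xi$ is within $10N\epsilon$ of some $\widehat\Pi_k$. Its probability is therefore at most

$$
20VN\epsilon\le2^{O(nb)}L\,2^{-L}.
$$

The network has $O(nV^n)$ edges. By (8), its capacities and the entries of $S$ share a denominator whose length is polynomial in $n,V,b,L$, and augmentation preserves that denominator. The fallback thus takes $(V^nbL)^{O(1)}\le2^{O(nb)}L^{O(1)}$ expected bit operations.

The constants in these exponents do not depend on $C$. For large enough $C$, the fallback has probability at most $2^{-nb}$ and contributes $O(1)$ to the expected cost. This proves part 2. ∎

## F Weighted Acceptance

**Proof of Theorem 6.2.** Let $p_k$ agree with $p$ on $[k]$ and vanish elsewhere. Put $\psi_k=p_k-Q$ and $\alpha_k=1+\min\psi_k$. By (3), $\alpha_k$ is the maximum flow with capacities $p_k$. In particular, $\alpha_0=0$ and $\alpha_V=\alpha^*$. Every lossless verifier satisfies

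$$
\Pr\bigl[Y\le k,\ Y\in\{\omega_1,\dots,\omega_n\}\bigr]\le\alpha_k\qquad\text{for all }k. \tag{15}
$$

The weighted objective is the combination of these probabilities with coefficients $\lambda_k-\lambda_{k+1}\ge0$, where $\lambda_{V+1}=0$. It therefore suffices to attain all the bounds (15) at once.

*The optimal row sums.* Put $d(k)=\alpha_k-\alpha_{k-1}$. Open the source edges in the order $1,\dots,V$, augmenting to a maximum flow after each one. A simple augmenting path never lowers the flow on a source edge, and the first $k-1$ edges cannot carry more than $\alpha_{k-1}$ in total. So step $k$ leaves their flows unchanged and puts $d(k)$ on edge $k$. Hence $0\le d\le p$, and $d$ is the row-sum vector of a feasible flow.

Given $d$, run Algorithm 1 and the augmentation of Appendix E with capacities $d$, keeping $p$ in the residual distribution. The entries of $d$ are multiples of $1/N$, and every maximum flow has row sums $d$ and value $\alpha^*$. So Appendix E gives a lossless verifier that attains (15) for every $k$. It remains to compute all the $\alpha_k$.

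*Nested minimizers.* The function $Q$ is supermodular, being an average of the supermodular indicators $H\mapsto\mathbf 1[\omega\in H^n]$. For $k<l$, we have $p_k\le p_l$, and therefore

$$
\psi_k(H\cup K)+\psi_l(H\cap K)\le\psi_k(H)+\psi_l(K).
$$

If $H$ minimizes $\psi_k$ and $K$ minimizes $\psi_l$, it follows that $H\cup K$ minimizes $\psi_k$ and $H\cap K$ minimizes $\psi_l$.

*Recursion.* A call receives an interval $I$ and sets $A\subseteq B$ such that each $\psi_k$ with $k\in I$ has a minimizer between $A$ and $B$. The first call is $([V],\emptyset,\mathcal V)$. Let $k$ be the median of $I$.

Merge $A$ into one token of capacity zero and $\mathcal V\setminus B$ into one token of capacity one, adding their draft probabilities. Keep the tokens of $B\setminus A$ with capacities $p_k$. Adding the first merged token to a set, or removing the second, never increases the subset objective. Part 1 of Theorem 6.1, whose proof allows such capacities, thus gives a minimizer $H_k$ of $\psi_k$ between $A$ and $B$. It uses $O(n^4b^2(|B\setminus A|+2))$ operations.

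Recurse on the smaller indices with $(H_k,B)$ and on the larger indices with $(A,H_k)$. The nesting property justifies both calls. We pass down only the list $B\setminus A$ and the two merged probability vectors.

At each of the $O(\log V)$ depths, the lists $B\setminus A$ are disjoint. The total cost is therefore $O(n^4b^2V\log V)$. The resulting sets form a chain $H_1\supseteq\dots\supseteq H_V$, whose successive differences are the lists passed to calls with empty intervals. One sweep along this chain computes every $\alpha_k=1+\psi_k(H_k)$ in $O(nV)$ operations. ∎
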